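\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1:}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Analysis of Anchored Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

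\begin{document}
\maketitle

\begin{abstract}
Dang, Burns and Liang introduced anchored Stein variational gradient descent for targets with a locally Lipschitz potential. They proved a Kullback-Leibler first variation formula, found the steepest descent direction, and bounded the time-averaged Stein discrepancy of the particles. We give short, self-contained proofs of these results, with no added hypotheses and with the same constants. The method is to follow the reference measure instead of the evolving law. The first variation formula then comes from one integration by parts and a linear differential equation, with no Jacobian and no derivative of the target potential. The particle bound comes from one change of variables and Jensen's inequality, with no use of the densities of the iterates.
\end{abstract}

\section{Introduction and main results}

Stein variational gradient descent (SVGD) \cite{LW} approximates a density $p=Z^{-1}e^{-U}$ on $\R^d$ by moving particles along a kernelized gradient of the Kullback-Leibler (KL) divergence. Each step requires $\nabla U$. The gradient-free method of Han and Liu \cite{HL} and the anchored Langevin dynamics of G\"urb\"uzbalaban et al.\ \cite{GNZZ} use the gradient of a surrogate potential instead, and correct for it with a weight.

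Dang, Burns and Liang \cite{DBL} analyze such a scheme for non-smooth targets, and we keep their setting throughout. The potential $U$ is locally Lipschitz, and $p_0\propto e^{-U_0}$ is a probability density with $U_0\in C^1$. The weight $a=e^{U-U_0}$ is bounded by $A_\infty$ and has Lipschitz constant $L_a$. For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\cH$, put
\[
\cA\phi:=a\,(\dv\phi-\nabla U_0\cdot\phi),\qquad
\xi_z:=a(z)\bigl(\nabla_1k(z,\cdot)-k(z,\cdot)\nabla U_0(z)\bigr).
\]
Anchored SVGD with $N$ particles and stepsize $\eta$ is the following iteration on $(\R^d)^N$:
\begin{equation}\label{eq:alg}
x^{\ell+1}=T(x^\ell),\qquad T:=\mathrm{Id}+\eta F,\qquad
F_i(x):=\frac1N\sum_{j=1}^Na(x_i)\,\xi_{x_j}(x_i).
\end{equation}
We reprove all three theorems in the introduction of \cite{DBL}. The first two identify the direction used in \eqref{eq:alg}.

\begin{theorem}[{\cite[Theorem 1.1]{DBL}}]\label{thm:var}
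Let Assumption~\ref{ass:q} hold, and let $\phi:\R^d\to\R^d$ be bounded and Lipschitz. Then $\psi:=a\phi$ generates a global flow $\Phi_t$. The laws $q_t:=(\Phi_t)_\#q$ have densities, which solve $\partial_tq_t+\dv(q_t\psi)=0$ in the sense of distributions. The function $t\mapsto\KL(q_t\|p)$ is finite and absolutely continuous on every compact interval, and
\[
\frac{d}{dt}\Big|_{t=0}\KL(q_t\|p)=-\E_q[\cA\phi].
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2]{DBL}}]\label{thm:dir}
Let Assumptions~\ref{ass:k} and~\ref{ass:q} hold. Then $h:=\E_{X\sim q}[\xi_X]$ belongs to $\cH^d$, and Theorem~\ref{thm:var} applies to every $\phi\in\cH^d$, with derivative $-\langle h,\phi\rangle_{\cH^d}$. The least value of this derivative on the unit ball is $-\|h\|_{\cH^d}$. It is attained at $\phi^\star=h/\|h\|_{\cH^d}$, or at $\phi^\star=0$ if $h=0$.
\end{theorem}

The third theorem concerns the empirical measures $\mu_x:=\frac1N\sum_i\delta_{x_i}$ and the anchored discrepancy $\KSD_a$ recalled in Section~\ref{sec:ksd}. With the constants of Assumptions~\ref{ass:k} and~\ref{ass:U}, write
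\[
\kappa:=A_\infty^2B,\qquad \lambda:=A_\infty L_aB,\qquad
V(x):=\sum_{i=1}^NU_0(x_i),\qquad \bar V:=V/N.
\]
Call a pair of positive constants $(M,D)$ \emph{admissible} if every trajectory of \eqref{eq:alg} satisfies
\begin{equation}\label{eq:adm}
\bar V(x^\ell)\le M\bigl(d^{\frac1{1-\alpha}}+\bar V(x^0)\bigr)(\eta\ell\vee1)^{\frac1{1-\alpha}}
\qquad\text{whenever }\ell\le L\text{ and }\eta\le1\wedge(DL)^{-1/2}.
\end{equation}
This is the property that defines $M$ and $D$ in \cite{DBL}. Lemma~\ref{lem:est} gives an explicit admissible pair. The remainder terms are built from
\begin{gather*}
R_2(y,z):=-\nabla a(y)\cdot\xi_z(y),\\
D_a(y):=R_2(y,y)+a(y)^2\bigl(\nabla_1k(y,y)\cdot\nabla U_0(y)+k(y,y)\Delta U_0(y)-\Delta_1k(y,y)\bigr),\\
r_3(x):=\frac1N\sum_{i,j}R_2(x_i,x_j),\qquad r_{\rm diag}(x):=\frac1N\sum_iD_a(x_i).
\end{gather*}

\begin{theorem}[{\cite[Theorem 1.4]{DBL}}]\label{thm:rate}
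Let Assumptions~\ref{ass:k} and~\ref{ass:U} hold, and let $(M,D)$ be any admissible pair. Fix $K>0$, put $G_K:=\{\bar V\le K\}$, and let $g$ be a probability density on $(\R^d)^N$ with
\[
\KL(g\|p_0^{\otimes N})\le\gamma dN,\qquad \int_{G_K}g\ge\frac12 .
\]
Draw $x^0$ from $g_K$, the law $g$ conditioned on $G_K$. Set $\Gamma_K:=M^{2\alpha}(d^{\frac1{1-\alpha}}+K)^{2\alpha}$ and
\begin{gather*}
C_0:=\max\Bigl\{1,\ D,\ 4\Bigl[\bigl(2C_{U_0}\kappa^2+(16\lambda^2+20\kappa^2)d\bigr)(d+A_0^2\Gamma_K)+12\kappa^2C_{U_0}^2d^2\Bigr]\Bigr\},\\
L:=\bigl\lceil N^{\frac{2-\alpha}{1-2\alpha}}\bigr\rceil,\qquad
\eta:=\Bigl[\frac{N}{C_0L}\Bigl(\frac1{N^{1-\alpha}L^{2\alpha}}\wedge\frac1N\Bigr)\Bigr]^{1/2}.
\end{gather*}
Then, with $R_3(\ell):=\E[r_3(x^\ell)]$ and $R_{\rm diag}(\ell):=\E[r_{\rm diag}(x^\ell)]$,
\begin{equation}\label{eq:rate}
\frac1L\sum_{\ell<L}\E\,\KSD_a^2(\mu_{x^\ell}\|p)
\le\frac1N\Bigl[\Bigl(2\gamma d+1+\frac2e+\log2\Bigr)\sqrt{C_0}
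+\frac1L\sum_{\ell<L}\bigl(R_3(\ell)+R_{\rm diag}(\ell)\bigr)\Bigr].
\end{equation}
Moreover, with $H_\ell:=A_0\Gamma_K^{1/2}(\eta\ell\vee1)^{\frac\alpha{1-\alpha}}$,
\begin{equation}\label{eq:rem}
|R_3(\ell)|\le N\lambda(d+H_\ell),\qquad
|R_{\rm diag}(\ell)|\le(\lambda+\kappa+\kappa C_\Delta)d+(\lambda+\kappa)\sqrt d\,H_\ell .
\end{equation}
\end{theorem}

\begin{remark}
These are the constants of \cite{DBL}, regrouped: there $\alpha$ is called $\alpha_0$, and $4B^2C_a=16\lambda^2+20\kappa^2$. As in \cite{DBL}, the bound on $R_3$ carries a factor $N$. So for $L_a>0$ these estimates alone do not force the left side of \eqref{eq:rate} to zero.
\end{remark}

In \cite{DBL}, Theorem~\ref{thm:var} rests on Liouville's formula for the Jacobian of a Lipschitz flow, the area formula, a chain rule for $U$ along almost every trajectory, and the $L^1$ continuity of $q_t$. The terms containing $\nabla U$ are estimated along the way and cancel at the end. We make this cancellation first, by noting that $p\psi=Z^{-1}e^{-U_0}\phi$, and then need none of these tools. The observation about $p\psi$ is the one behind \cite{HL}. Recovering a transported measure from an integration by parts formula is a classical idea in infinite-dimensional analysis; see Cruzeiro \cite{Cru}, Bell \cite{Bell85,Bell06}, and Smolyanov and von Weizs\"acker \cite{SW}. We prove the version we need in Lemma~\ref{lem:transport}.

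For Theorem~\ref{thm:rate}, the proof in \cite{DBL} follows Banerjee, Balasubramanian and Ghosal \cite{BBG}. It interpolates between the joint laws of consecutive iterates, in the manner of \cite{KSALG}, and differentiates their entropy twice. This requires integrable envelopes and finite differential entropy at every step. We replace all of this by an exponential moment bound under $p_0^{\otimes N}$ (Proposition~\ref{prop:exp}), in which the initial law does not appear. We also replace the induction that \cite{DBL} imports from \cite{BBG} by a linear recursion, and the entrywise expansion of the Jacobian of $F$ by one Lipschitz estimate.

The divergence identity for $F$, the truncation to $G_K$, the form of \eqref{eq:adm} and the choice of parameters are due to \cite{BBG}, and to \cite{DBL} in the anchored case. A pointwise log-determinant bound like ours appears in Liu's mean-field analysis \cite{Liu}. Passing from a change of variables to an exponential average and then to an entropy inequality is familiar from Jarzynski's work \cite{Jar}. For ordinary SVGD, Liu, Ghosh, Lu and Nowicki \cite{LGLN} have recently removed the growth condition of \cite{BBG} and reduced the number of iterations. Their finite-particle hypotheses include a twice differentiable target potential and a $C^2$ kernel, so they do not cover a Lipschitz weight.

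Section~\ref{sec:pre} fixes conventions. Section~\ref{sec:var} proves Theorems~\ref{thm:var} and~\ref{thm:dir}. Section~\ref{sec:alg}, which is independent of Section~\ref{sec:var}, proves Theorem~\ref{thm:rate}, using deterministic estimates proved in Appendix~\ref{app}. No result of \cite{DBL} or \cite{BBG} is assumed.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and standard facts}

We identify a density with its measure. The Jacobian matrix of $T$ is $JT$, and $\|\cdot\|_\HS$ is the Hilbert-Schmidt norm. Lipschitz maps are differentiable a.e.\ by Rademacher's theorem. For $\dv\phi$ and $\nabla a$ we fix arbitrary bounded Borel versions, with $|\nabla a|\le L_a$.

In Section~\ref{sec:alg} we use the change of variables inequality that follows from \cite[Theorem 3.2.5]{Fed}: if $T:\R^n\to\R^n$ is locally Lipschitz and injective on a Borel set $E$, then
\begin{equation}\label{eq:cov}
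\int_E(f\circ T)\,|\det JT|\,dx\le\int_{\R^n}f\,dx\qquad\text{for all Borel }f\ge0.
\end{equation}
We also use that a real square matrix $X$ with $\|X\|_\HS\le\frac12$ satisfies
\begin{equation}\label{eq:logdet}
\log\det(I+X)=\sum_{n\ge1}\frac{(-1)^{n+1}}n\operatorname{tr}X^n\ge\operatorname{tr}X-\|X\|_\HS^2,
\end{equation}
because $|\operatorname{tr}X^n|\le\|X\|_\HS^n$ for $n\ge2$.

\subsection{Anchored kernelized Stein discrepancy}\label{sec:ksd}

\begin{assumption}\label{ass:k}
The kernel $k(x,y)$ is symmetric and positive definite. For all $r,s\le d$, the functions $k$, $\partial_{x_r}k$, $\partial_{y_s}k$, $\partial_{x_s}\partial_{x_r}k$ and $\partial_{y_s}\partial_{x_r}k$ exist everywhere and are bounded in absolute value by $B$.
\end{assumption}

We recall the standard consequences. The squared $\cH$-norm of $\varepsilon^{-1}(k(z+\varepsilon e_r,\cdot)-k(z,\cdot))$ is a mixed second difference quotient of $k$, so it is at most $B$. A bounded family in $\cH$ that converges pointwise converges weakly. Hence $\partial_{x_r}k(z,\cdot)$ lies in $\cH$, has norm at most $\sqrt B$, and represents $f\mapsto\partial_rf(z)$. Since also $\|k(z,\cdot)\|_\cH\le\sqrt B$, every $\phi\in\cH^d$ is bounded and Lipschitz, and
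\begin{equation}\label{eq:repr}
\cA\phi(z)=\langle\phi,\xi_z\rangle_{\cH^d},\qquad
\|\xi_z\|_{\cH^d}\le A_\infty\sqrt B\,\bigl(\sqrt d+|\nabla U_0(z)|\bigr).
\end{equation}
If $\E_\mu|\nabla U_0|<\infty$, the functional $\phi\mapsto\E_\mu[\cA\phi]$ is therefore bounded. Evaluating it at $k(y,\cdot)e_r$ shows that its Riesz representer is $\E_{X\sim\mu}[\xi_X]$. Thus
\begin{equation}\label{eq:ksd}
\KSD_a(\mu\|p):=\sup_{\|\phi\|_{\cH^d}\le1}\E_\mu[\cA\phi]=\bigl\|\E_{X\sim\mu}[\xi_X]\bigr\|_{\cH^d}.
\end{equation}

\section{KL first variation and the optimal direction}\label{sec:var}

\subsection{Transport of the target}

Let $\phi$ be bounded and Lipschitz. Then so is $\psi=a\phi$. By the Picard-Lindel\"of theorem and Gr\"onwall's inequality, its flow $(\Phi_t)_{t\in\R}$ is a group of Lipschitz homeomorphisms, with $|\Phi_t(x)-x|\le|t|\,\|\psi\|_\infty$. Put $b:=\cA\phi$, a locally bounded Borel function. The field $p\psi=Z^{-1}e^{-U_0}\phi$ is locally Lipschitz, and
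\begin{equation}\label{eq:div}
\dv(p\psi)=b\,p\qquad\text{a.e.}
\end{equation}
Moving $q$ forward has the same effect on the KL divergence as moving $p$ backward. The next lemma computes the latter motion from \eqref{eq:div}.

\begin{lemma}\label{lem:transport}
For every $t\in\R$, the measure $p_t:=(\Phi_{-t})_\#p$ equals $\exp\bigl(\int_0^tb\circ\Phi_s\,ds\bigr)\,p$.
\end{lemma}

\begin{proof}
Let $f\in C_c^\infty(\R^d)$ and $f_t:=f\circ\Phi_{-t}$. Each $f_t$ is Lipschitz with compact support, and $\partial_tf_t$ is bounded and continuous. Since $f_{t+\varepsilon}=f_t\circ\Phi_{-\varepsilon}$, we have $\partial_tf_t=-\psi\cdot\nabla f_t$ wherever $f_t$ is differentiable, hence a.e. Integration by parts and \eqref{eq:div} give
\[
\frac d{dt}\int f\,dp_t=-\int\nabla f_t\cdot p\psi\,dx=\int f_t\,b\,p\,dx=\int f\,(b\circ\Phi_t)\,dp_t .
\]
So $p_t$ solves the linear equation $p_t=p+\int_0^t(b\circ\Phi_s)\,p_s\,ds$, tested against $C_c^\infty$. The measure in the statement solves it too, by Fubini's theorem.

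Fix $t_0>0$ and an open ball, and let $u(t)$ be the total variation on this ball of the difference of the two solutions. For $|t|\le t_0$, the function $u$ is bounded, and $|b\circ\Phi_t|\le C$ on the ball. Taking the supremum over test functions with $|f|\le1$ supported in the ball gives $u(t)\le C|\int_0^tu(s)\,ds|$. Hence $u=0$ by Gr\"onwall's inequality.
\end{proof}

\subsection{KL first variation formula}

\begin{assumption}\label{ass:q}
For some $m\ge1$ we have $|\nabla U_0(x)|\le C_U(1+|x|^m)$. The probability density $q$ has a finite $m$-th moment, and $\KL(q\|p)<\infty$.
\end{assumption}

The growth conditions that \cite{DBL} also imposes on $U$ and $\nabla U$ are not needed.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\underline{Step 1:} Lemma~\ref{lem:transport} gives $q\ll p_t$. The homeomorphism $\Phi_t$ sends the pair $(q,p_t)$ to $(q_t,p)$. Hence $q_t$ has a density, and
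\begin{equation}\label{eq:kl}
\KL(q_t\|p)=\KL(q\|p_t)=\KL(q\|p)-\int_0^t\E_q[b\circ\Phi_s]\,ds .
\end{equation}
Fubini's theorem applies because $|b(\Phi_s(x))|\le C(1+|x|^m)\in L^1(q)$ for $s$ in a compact interval. This proves finiteness and absolute continuity. The continuity equation holds because, for $\chi\in C_c^\infty(\R\times\R^d)$,
\[
\iint(\partial_t\chi+\psi\cdot\nabla\chi)\,q_t\,dx\,dt=\E_q\int\frac d{dt}\chi(t,\Phi_t)\,dt=0 .
\]

\step{Step 2} It remains to show that the integrand in \eqref{eq:kl} is continuous at $s=0$. Given $\varepsilon>0$, Lusin's theorem provides a continuous $\tilde b$ such that $A:=\{b\ne\tilde b\}$ has $p(A)<\varepsilon$. By Lemma~\ref{lem:transport}, $dp_{-s}/dp\to1$ pointwise as $s\to0$. Scheff\'e's lemma then gives $p(\Phi_s^{-1}A)=p_{-s}(A)\to p(A)$. Outside $A\cup\Phi_s^{-1}A$, the difference $b\circ\Phi_s-b$ equals $\tilde b\circ\Phi_s-\tilde b$, which tends to zero pointwise. As $\varepsilon$ is arbitrary, $b\circ\Phi_s\to b$ in $p$-measure, and so in $q$-measure because $q\ll p$. Dominated convergence gives $\E_q[b\circ\Phi_s]\to\E_q[b]$.
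\end{proof}

\subsection{Optimal direction}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
By Section~\ref{sec:ksd}, every $\phi\in\cH^d$ is bounded and Lipschitz, $h\in\cH^d$, and $\E_q[\cA\phi]=\langle h,\phi\rangle_{\cH^d}$. Apply Theorem~\ref{thm:var} and the Cauchy-Schwarz inequality.
\end{proof}

\section{The anchored SVGD algorithm}\label{sec:alg}

\begin{assumption}\label{ass:U}
The potential $U_0$ is twice differentiable and $\inf U_0>0$. For some $\alpha\in[0,\frac12)$ and positive constants $A_0,C_{U_0},C_\Delta$,
\[
|\nabla U_0|\le A_0U_0^\alpha,\qquad\|\nabla^2U_0\|_{\rm op}\le C_{U_0},\qquad|\Delta U_0|\le C_\Delta d .
\]
\end{assumption}

It follows that $F$ is locally Lipschitz, that $\|\nabla^2V\|_{\rm op}\le C_{U_0}$, and, by Jensen's inequality, that
\begin{equation}\label{eq:gradV}
\frac1N\sum_i|\nabla U_0(x_i)|\le\frac{|\nabla V(x)|}{\sqrt N}\le A_0\bar V(x)^\alpha .
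\end{equation}
The next lemma says that the steps are small on the region the algorithm visits. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{ass:k} and~\ref{ass:U} hold.
\begin{enumerate}[label=(\roman*)]
\item The pair $M=(e(1+\kappa A_0))^{\frac1{1-\alpha}}$, $D=C_{U_0}\kappa^2(1+A_0^2)$ is admissible.
\item For any admissible pair, the parameters of Theorem~\ref{thm:rate} satisfy $\eta L\ge N/\sqrt{C_0}$. There is a closed set $E$, containing $T^\ell(G_K)$ for $0\le\ell\le L$, on which $\nabla V$ is bounded, $T$ is injective, and
\[
\eta^2\bigl(\|JF\|_\HS^2+C_{U_0}|F|^2\bigr)\le\frac N{4L}\le\frac14\qquad\text{a.e.}
\]
\end{enumerate}
\end{lemma}

Write $Q:=p_0^{\otimes N}\propto e^{-V}$. For every configuration $x$, define
\[
S(x):=N\,\KSD_a^2(\mu_x\|p)-r_3(x)-r_{\rm diag}(x).
\]

\begin{proposition}\label{prop:exp}
With the assumptions and parameters of Theorem~\ref{thm:rate},
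\[
\int_{G_K}\exp\Bigl(\eta\sum_{\ell<L}S\circ T^\ell\Bigr)\,dQ\le e^{N/4}.
\]
\end{proposition}

\begin{proof}
\underline{Step 1:} Let $\zeta(y,z):=a(y)\xi_z(y)$, so that $F_i=\frac1N\sum_j\zeta(x_i,x_j)$. The product rule and \eqref{eq:repr} with $\phi=\xi_z$ give, for a.e.\ $y$ and all $z$,
\[
\dv_y\zeta(y,z)-\nabla U_0(y)\cdot\zeta(y,z)=\langle\xi_y,\xi_z\rangle_{\cH^d}-R_2(y,z),
\qquad \dv_z\zeta(y,z)\big|_{z=y}=-D_a(y).
\]
The second expression enters $\dv F$ only through the terms $j=i$.\footnote{For these terms we use the chain rule for $y\mapsto(\partial_{x_r}k)(y,y)$ in the direction $e_r$. This is immediate if $k\in C^2$. It holds a.e.\ under Assumption~\ref{ass:k} alone. Indeed, with $k_t:=k(y+te_r,\cdot)$ and its weak derivative $k_t'$, the increment is $\langle k'_{t+\varepsilon}-k'_t,k_t\rangle+\langle k'_{t+\varepsilon},k_{t+\varepsilon}-k_t\rangle$. Divided by $\varepsilon$, the first term tends to $\partial_{x_r}^2k$. The second tends to $\|k_t'\|^2=\partial_{y_r}\partial_{x_r}k$ for a.e.\ $t$, because $k'_t$ is weakly continuous and a Lipschitz curve in a Hilbert space is a.e.\ differentiable in norm.}
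Summing over $i,j$ and using \eqref{eq:ksd}, we get
\[
\dv F-\nabla V\cdot F=S\qquad\text{a.e.}
\]

\step{Step 2} By \eqref{eq:logdet}, Taylor's theorem for $V$, and Lemma~\ref{lem:est}(ii), a.e.\ on $E$ we have
\[
\log\frac{(Q\circ T)\det JT}{Q}
\ge\eta\dv F-\eta^2\|JF\|_\HS^2-\eta\nabla V\cdot F-\frac{C_{U_0}}2\eta^2|F|^2
\ge\eta S-\frac N{4L}.
\]
Put $w:=\mathbf 1_E\,e^{\eta S-N/(4L)}$. Applying \eqref{eq:cov} to $fQ$ gives
\[
\int w\,(f\circ T)\,dQ\le\int f\,dQ\qquad\text{for all Borel }f\ge0 .
\]
Starting from $f=1$ and iterating $L$ times yields $\int\prod_{\ell<L}w\circ T^\ell\,dQ\le1$. On $G_K$ all the indicators in this product equal one, which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\step{Step 1} The definitions of $R_2$ and $D_a$ give
\[
|R_2(y,z)|\le\lambda\bigl(\sqrt d+|\nabla U_0(z)|\bigr),\qquad
|D_a(y)|\le|R_2(y,y)|+\kappa\bigl(\sqrt d\,|\nabla U_0(y)|+C_\Delta d+d\bigr).
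\]
Since $\eta^2\le1/(C_0L)$ and $C_0\ge1\vee D$, the bound \eqref{eq:adm} applies. With \eqref{eq:gradV} it gives $\frac1N\sum_i|\nabla U_0(x_i^\ell)|\le H_\ell$. Summing the two bounds above over the particles proves \eqref{eq:rem}.

\step{Step 2} Let $\rho:=g/Q$ and $\pi_K:=\int_{G_K}g\ge\frac12$. Since $\rho\log\rho\ge-1/e$ on the complement of $G_K$,
\[
\KL(g_K\|Q)=\frac1{\pi_K}\int_{G_K}\rho\log\rho\,dQ-\log\pi_K\le2\gamma dN+\frac2e+\log2 .
\]
The function $Y:=\eta\sum_{\ell<L}S\circ T^\ell$ is bounded on $G_K$, by Step 1 and \eqref{eq:repr}. Jensen's inequality and Proposition~\ref{prop:exp} give
\[
\E_{g_K}[Y]-\KL(g_K\|Q)=\E_{g_K}\Bigl[\log\frac{e^YQ}{g_K}\Bigr]\le\log\int_{G_K}e^Y\,dQ\le\frac N4 .
\]
Dividing by $\eta L\ge N/\sqrt{C_0}$, we obtain
\[
\frac1L\sum_{\ell<L}\E[S(x^\ell)]\le\Bigl(2\gamma d+\frac14+\frac2e+\log2\Bigr)\sqrt{C_0}.
\]
By the definition of $S$, this implies \eqref{eq:rate}. \hfill$\square$

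\appendix
\section{Supporting estimates for Section~\ref{sec:alg}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $F=c-\Sigma\nabla V$, where
\[
c_i(x):=\frac1N\sum_ja(x_i)a(x_j)\nabla_1k(x_j,x_i),\qquad
\Sigma(x):=\frac1N\bigl(a(x_i)a(x_j)k(x_j,x_i)\bigr)_{i,j}\otimes I_d .
\]
Then $|c|\le\kappa\sqrt{dN}$. Also $0\preceq\Sigma\preceq\kappa I$, because its $N\times N$ factor is positive semidefinite with trace at most $\kappa$. Therefore
\begin{equation}\label{eq:F}
\nabla V\cdot F\le\kappa\sqrt{dN}\,|\nabla V|,\qquad|F|^2\le2\kappa^2\bigl(dN+|\nabla V|^2\bigr).
\end{equation}

\step{Part i} Let $u_\ell:=d+\bar V(x^\ell)\ge1$. Taylor's theorem, \eqref{eq:F}, \eqref{eq:gradV} and $2\alpha\le1$ give
\[
u_{\ell+1}\le u_\ell+\eta\kappa A_0\sqrt d\,u_\ell^\alpha+D\eta^2u_\ell .
\]
Since $(u+\delta)^{1-\alpha}\le(u+\delta)u^{-\alpha}$ for $\delta\ge0$, this implies the linear recursion
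\[
u_{\ell+1}^{1-\alpha}\le(1+D\eta^2)\,u_\ell^{1-\alpha}+\eta\kappa A_0\sqrt d .
\]
If $D\eta^2L\le1$, it follows that $u_\ell^{1-\alpha}\le e\,(u_0^{1-\alpha}+\kappa A_0\sqrt d\,\eta\ell)$ for $\ell\le L$. Both $u_0^{1-\alpha}$ and $\sqrt d$ are at most $(d^{\frac1{1-\alpha}}+\bar V(x^0))^{1-\alpha}$, which proves \eqref{eq:adm}.

\step{Part ii} The choice of $L$ gives $N\le L$ and $NL^\alpha\le N^{1-\alpha}L^{2\alpha}\le L/N$. Hence
\begin{equation}\label{eq:eta}
\frac{N^2}{C_0L^2}\le\eta^2\le\frac1{C_0L^{1+\alpha}} .
\end{equation}
The lower bound is $\eta L\ge N/\sqrt{C_0}$. The upper bound shows that \eqref{eq:adm} applies and that $(\eta L\vee1)^{\frac1{1-\alpha}}\le\sqrt L$. By \eqref{eq:gradV}, trajectories from $G_K$ therefore stay, up to time $L$, in
\[
E:=\bigl\{dN+|\nabla V|^2\le NW\bigr\},\qquad W:=(d+A_0^2\Gamma_K)L^\alpha .
\]

Fix $x\in E$, freeze $v:=\nabla V(x)$, and consider the field $F^v:=c-\Sigma v$. Its $i$-th block at a configuration $x'$ is $\frac1N\sum_j\zeta_j(x'_i,x'_j)$, where
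\[
\zeta_j(y,z):=a(y)a(z)\bigl(\nabla_1k(z,y)-k(z,y)v_j\bigr).
\]
In each of its $2d$ scalar arguments, $\zeta_j$ is Lipschitz with constant $(\lambda+\kappa)s_j$, where $s_j:=\sqrt d+|v_j|$. Note that $\sum_js_j^2\le2NW$. A scalar coordinate of $x'_j$ enters $F^v$ through the first argument of the $N$ terms in block $j$, and through the second argument of one term in each block. So $F^v$ is Lipschitz in this coordinate with constant
\[
(\lambda+\kappa)\Bigl(\frac1N\sum_ls_l+\frac{s_j}{\sqrt N}\Bigr)\le2(\lambda+\kappa)\sqrt{2W}=:\omega .
\]
For any $x'$,
\[
F(x')-F(x)=F^v(x')-F^v(x)-\Sigma(x')\bigl(\nabla V(x')-\nabla V(x)\bigr).
\]
Hence $|F(x')-F(x)|\le(\omega+\kappa C_{U_0})\,|x'-x|_1$, where $|\cdot|_1$ is the $\ell^1$ norm on $\R^{dN}$. With $\Lambda:=\sqrt{dN}\,(\omega+\kappa C_{U_0})$, this gives both
\[
|F(x')-F(x)|\le\Lambda|x'-x|\qquad\text{and}\qquad\|JF(x)\|_\HS\le\Lambda\quad\text{if }JF(x)\text{ exists}.
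\]

Finally, since $\frac8{16}+\frac8{20}+\frac1{12}\le1$, the Cauchy-Schwarz inequality gives
\[
\Lambda^2\le dN\bigl((16\lambda^2+20\kappa^2)W+12\kappa^2C_{U_0}^2\bigr).
\]
By \eqref{eq:F}, $|F|^2\le2\kappa^2NW$ on $E$. The definition of $C_0$ and \eqref{eq:eta} now give, on $E$,
\[
\eta^2\bigl(\Lambda^2+C_{U_0}|F|^2\bigr)\le\eta^2NL^\alpha\,\frac{C_0}4\le\frac N{4L}\le\frac14 .
\]
In particular $\eta\Lambda\le\frac12$, so $|T(x')-T(x)|\ge\frac12|x'-x|$ for $x,x'\in E$, and $T$ is injective on $E$.
\end{proof}

\end{document}
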